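# A Short Proof of Efficiency for Sequential Balancing Weights under Pattern Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Wong and Chan (2025) introduced sequential balancing weights for parameters defined by moment equations when missingness is described by a pattern graph. Their main theorem asserts consistency, asymptotic normality and semiparametric efficiency. We derive these conclusions, and the efficiency bound itself, from one algebraic identity and three short lemmas. The theorem is false exactly as printed: in an example with three patterns all its hypotheses hold, yet the estimator is not $\sqrt N$-consistent. We therefore add one approximation-rate condition. It is automatic under the complete-case restriction, and it is necessary and sufficient in the example. Several of the original hypotheses are not needed.

## 1 Introduction

Non-monotone missing data are often missing not at random, so inference requires an identifying restriction. The complete-case missing variable (CCMV) restriction of Little (1993) ties every incomplete pattern to the complete cases. The pattern graphs of Chen (2022) let a pattern borrow from any set of more informative patterns. Chen also obtained the efficient influence function for a mean, and a multiply robust estimator.

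Balancing weights can attain efficiency without fitting outcome regressions (Chan et al., 2016; Fan et al., 2021). Dong et al. (2024) developed them under CCMV. Dong et al. (2025), cited below as DWC, extended them to pattern graphs by fitting the weights from parents to children. The proof of their main result, Theorem 4.3, uses fifteen lemmas and a score calculation at every vertex of every path. Moreover, the decomposition in their Appendix F treats the weight as a sum of individual odds, which is valid only under CCMV.

In this paper, we write the weighted estimating function exactly as an unbiased term plus one imbalance term per pattern. The identity holds for arbitrary odds. Perturbed odds give the efficiency bound, and fitted odds give the limit law. It also shows that each pattern must balance a function involving the odds of its descendants. DWC's hypotheses do not control this function, and Section 5 shows that their conclusion can fail as a result. We prove their theorem with no added condition under CCMV, and with one added condition on a general graph.

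The unbiased term is Chen's influence function, and its unbiasedness is a form of his multiple robustness. Stagewise decompositions of related kinds appear for sequential treatments in Viviano and Bradic (2021) and Chernozhukov et al. (2022). Our rate lemma uses the usual series and convexity arguments (Newey, 1997; DWC). Gaussian comparison for Lipschitz compositions is familiar from Bartlett and Mendelson (2002). No result of DWC is used.

## 2 Missing data assumptions

### 2.1 Preliminaries

Let $L\in\mathbb R^d$, and let $R\in\mathcal R\subseteq\{0,1\}^d$ record which coordinates are observed. Pattern $r$ reveals the subvector $L^{[r]}$, and $1_d$ is the complete pattern. We observe $(L_i^{[R_i]},R_i)$ for $N$ independent copies of $(L,R)\sim P$. Write $I_r=1_{R=r}$ and $A=I_{1_d}$.

The target $\theta_0$ is the root of $m(\theta)=P\psi_\theta$, where $\psi_\theta(L)\in\mathbb R^q$ is known. Let $\mathbb P_N$ be the empirical measure and $\mathbb G_N=\sqrt N(\mathbb P_N-P)$. The letter $C$ denotes a positive constant that does not depend on $N$ or $\theta$.

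### 2.2 Regular pattern graphs

Fix a directed graph on $\mathcal R$ whose only source is $1_d$, and in which a parent observes a strict superset of the coordinates observed by its child. Write $\mathsf{Pa}(r)$ and $\mathsf{Ch}(r)$ for the parents and children of $r$, and $I_{\mathsf{Pa}(r)}=\sum_{s\in\mathsf{Pa}(r)}I_s$. The model requires that, for $r\ne1_d$, the odds
$$O^r=P(R=r\mid L)/P(R\in\mathsf{Pa}(r)\mid L)$$
depend only on $L^{[r]}$. CCMV is the case $\mathsf{Pa}(r)=\{1_d\}$ for every $r\neq 1_d$. The restriction implies
$$u^r_\theta:=E(\psi_\theta\mid L^{[r]},R=r)=E(\psi_\theta\mid L^{[r]},R\in\mathsf{Pa}(r)).\tag{1}$$
We set $u_\theta^{1_d}=\psi_\theta$. Define
$$Q^{1_d}=1,\qquad Q^r=O^r\sum_{s\in\mathsf{Pa}(r)}Q^s,\qquad w=\sum_rQ^r.\tag{2}$$
By induction, $Q^r=P(R=r\mid L)/P(R=1_d\mid L)$. Hence
$$E(AQ^r-I_r\mid L)=0,\qquad P(Aw\psi_\theta)=m(\theta).\tag{3}$$

## 3 The sequential method

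### 3.1 Sequential estimation

For $r\ne1_d$, let $\Phi^r$ be a vector of $K_r$ basis functions of $L^{[r]}$. Starting from $\hat Q^{1_d}=1$ and treating parents before children, DWC choose $\hat\alpha^r$ to minimize
$$\mathcal L^r(\alpha)=\mathbb P_N\Big[Ae^{\alpha^\top\Phi^r}\sum_{s\in\mathsf{Pa}(r)}\hat Q^s-I_r\,\alpha^\top\Phi^r\Big]+\lambda\sum_{k=1}^{K_r}t_k|\alpha_k|,$$
where $\lambda,t_k\ge0$. The odds $\hat O^r=\exp(\hat\alpha^{r\top}\Phi^r)$ determine $\hat Q^r$ and $\hat w$ through (2). The first-order conditions give
$$\big\|\mathbb P_N[(A\hat Q^r-I_r)\Phi^r]\big\|\le\lambda\|t\|.\tag{4}$$
The estimator $\hat\theta_N$ is a solution of $\mathbb P_N(A\hat w\psi_\theta)=0$ in a compact set $\Theta$.

### 3.2 A balancing identity

Let $\omega=(\omega^r)_{r\ne1_d}$ be any family of bounded functions $\omega^r(L^{[r]})$. Define $Q^r[\omega]$ and $w[\omega]$ by (2) with $\omega$ in place of $O$. Working from children to parents, put
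$$W^r[\omega]=1+\sum_{c\in\mathsf{Ch}(r)}\omega^cW^c[\omega],$$
$$g^r_\theta[\omega]=u^r_\theta+\sum_{c\in\mathsf{Ch}(r)}\omega^cW^c[\omega]\,(u^r_\theta-u^c_\theta),\qquad F_\theta[\omega]=\sum_rI_r\,g^r_\theta[\omega].$$
Both $W^r[\omega]$ and $g_\theta^r[\omega]$ depend only on $L^{[r]}$, so $F_\theta[\omega]$ is a function of the observed data. We omit the argument when $\omega=O$, and use a hat when $\omega=\hat O$.

**Lemma 3.1.** *For every $\omega$ and every integrable $\psi_\theta$,*
$$Aw[\omega]\psi_\theta=F_\theta[\omega]+\sum_{r\ne1_d}(AQ^r[\omega]-I_r)\,g^r_\theta[\omega],\qquad PF_\theta[\omega]=m(\theta).$$

Appendix A contains the proof. Taking $\omega=\hat O$ gives the exact decomposition
$$\mathbb P_N(A\hat w\psi_\theta)=m(\theta)+N^{-1/2}\mathbb G_N\hat F_\theta+B_N(\theta),\tag{5}$$
where the total imbalance is
$$B_N(\theta)=\sum_{r\ne1_d}\mathbb P_N[(A\hat Q^r-I_r)\hat g^r_\theta].$$

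## 4 Asymptotic properties

We state the efficiency bound first, and then the result for $\hat\theta_N$.

**Assumption 4.1.** The following hold for every $r\ne1_d$.

- **A:** $\psi_\theta(L)$ is continuous in $\theta$. The only root of $m$ in $\Theta$ is an interior point $\theta_0$, at which $m$ has a nonsingular derivative $D$.
- **B:** The class $\Psi$ of coordinates of $\psi_\theta$, $\theta\in\Theta$, has a finite entropy integral: $\int_0^1\{\log n_{[\,]}(\eta,\Psi,L_2(P))\}^{1/2}d\eta<\infty$, where $n_{[\,]}$ is the bracketing number.
- **C:** $C^{-1}\le O^r\le C$. For some $\mu_1>1/2$ there are $\alpha_*^r$ with $\|O^r-\exp(\alpha_*^{r\top}\Phi^r)\|_\infty\le CK_r^{-\mu_1}$.
- **D:** $\sup\|\Phi^r\|\le CK_r^{1/2}$, and the eigenvalues of $P(\Phi^r\Phi^{r\top})$ lie in $[C^{-1},C]$.
- **E:** For some $\mu_2>1/2$, each coordinate of $u^r_\theta$ is within $CK_r^{-\mu_2}$ of the span of $\Phi^r$ in supremum norm.
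- **F:** $K_r^2=o(N)$, $N^{1/\{2(\mu_1+\mu_2)\}}=o(K_r)$, $\lambda=o((K_rN)^{-1/2})$ and $t_k\le C$.

These conditions are taken, some in weakened form, from Assumptions 4.1, D.1 and D.3 of DWC. Their sample sizes $N_r$ are of order $N$. We have made two conventions explicit: $\theta_0$ is interior, and the $t_k$ are bounded (their proof treats even $\|t\|$ as a constant). We do not impose their Assumptions 4.1.B, D.1.B, D.3.B, D.3.D or D.5.

**Theorem 4.2.** *Under Assumption 4.1, the efficient influence function for $\theta_0$ is $-D^{-1}F_{\theta_0}$. The variance bound for regular estimators is $D^{-1}VD^{-\top}$, where $V=P(F_{\theta_0}F_{\theta_0}^\top)$.*

Collecting the terms in each $u_\theta^r$ gives
$$F_\theta=Aw\psi_\theta+\sum_{r\ne1_d}(I_r-I_{\mathsf{Pa}(r)}O^r)\,W^ru^r_\theta.$$
This is the function in DWC's Appendix C, summed over paths. The display in their Theorem 4.2 omits the products of descendant odds that make up $W^r$.

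Estimation errors pass from parents to children. Accordingly, set
$$\epsilon_{1_d}=0,\qquad \epsilon_r=\sqrt{K_r/N}+K_r^{-\mu_1}+\sum_{s\in\mathsf{Pa}(r)}\epsilon_s.$$

**Assumption 4.3.** For each $r\ne1_d$ there is a sequence $b_r>0$ such that every coordinate of $g^r_\theta$, $\theta\in\Theta$, is within $b_r$ of the span of $\Phi^r$ in supremum norm, and
$$\epsilon_r\Big(b_r+\sum_{s\in\mathsf{Pa}(r)}\epsilon_s\Big)=o(N^{-1/2}).$$

This is the added condition. Under CCMV we have $g_\theta^r=u_\theta^r$ and the sum vanishes, so it follows from Assumption 4.1.

On a general graph it holds whenever all $K_r^{-\mu_1}$ and $b_r$ are $o(N^{-1/4})$. For example, take tensor-product splines on cubes of dimension at most $d'$. Let the odds lie in a Hölder ball of order $d'\mu_1$, and the regressions in one of order $d'\mu_2$. Products preserve Hölder smoothness, so $b_r=O(K_r^{-\mu})$ with $\mu=\min(\mu_1,\mu_2)$. It then suffices that $N^{1/(4\mu)}=o(K_r)$. This is always compatible with $K_r^2=o(N)$, and it is DWC's own requirement when $\mu_1=\mu_2$.

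**Theorem 4.4.** *Suppose that Assumption 4.1 holds.*

*(a) Under Assumption 4.3, $\hat\theta_N\xrightarrow{P}\theta_0$ and*
$$\sqrt N(\hat\theta_N-\theta_0)=-D^{-1}\mathbb G_NF_{\theta_0}+o_p(1)\xrightarrow{d}\mathcal N(0,D^{-1}VD^{-\top}).\tag{6}$$
*Thus $\hat\theta_N$ is regular and semiparametrically efficient.*

*(b) Suppose only that $K_r^{1/2}\epsilon_r\to0$ for all $r\neq 1_d$, as is the case when the $K_r$ have the same order. Then $\hat\theta_N$ is consistent. It is regular and efficient if and only if $B_N(\hat\theta_N)=o_p(N^{-1/2})$.*

The two theorems are proved in Appendices B and C.

## 5 A counterexample

Take $L=(X,Z,Y)$ and the graph $111\to110\to100$. Each pattern has probability $1/3$, and $Y$ is a coin flip independent of everything else. Let $\nu$ be the uniform law on $[-\frac12,\frac12]\times\{-1,1\}$. Given the pattern, $(X,Z)$ has $\nu$-density
$$p_{111}=1+zx,\qquad p_{110}=1,\qquad p_{100}=1+x.$$
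Let $\psi_\theta=Z-\theta$ and $\Theta=[-1,1]$, so that $\theta_0=0$.

Set $\lambda=0$, and use $K$ basis functions for each incomplete pattern, with $K$ even. The basis $\Phi^{100}$ consists of the indicators of $K$ equal intervals in $x$. The basis $\Phi^{110}$ consists of the indicators of $K/2$ equal intervals crossed with the two values of $z$. All indicators are multiplied by $\sqrt K$.

**Theorem 5.1.** *Let $K\asymp N^\kappa$ with $0<\kappa<1/2$. Then every hypothesis of Theorem 4.3 of DWC holds, and*
$$\sqrt N(\hat\theta_N-\theta_0)=\mathbb G_NF_{\theta_0}+\{c_*+o(1)\}\frac{\sqrt N}{K^2}+o_p(1),\qquad c_*=\frac1{12}\int_{-1/2}^{1/2}\frac{dx}{(1-x^2)^2}.$$
*In particular, $\sqrt N(\hat\theta_N-\theta_0)\to\infty$ in probability when $\kappa<1/4$. Both (6) and Assumption 4.3, with $\mu_1=1$, hold exactly when $\kappa>1/4$.*

The proof is in Appendix D.

## Appendix A. Proof of Lemma 3.1

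*Proof.* Suppress $\theta$ and $[\omega]$. We have $g^r=W^ru^r-\sum_{c\in\mathsf{Ch}(r)}\omega^cW^cu^c$. In $\sum_rQ^rg^r$, the coefficient of $u^c$ for $c\ne1_d$ is therefore
$$W^c\Big(Q^c-\omega^c\sum_{r\in\mathsf{Pa}(c)}Q^r\Big)=0.$$
Hence $\sum_rQ^rg^r=W^{1_d}\psi$. The same calculation with every $u^r$ replaced by $1$ gives $w=W^{1_d}$. Multiplying by $A$, and adding and subtracting $F$, proves the first identity.

The function $\omega^cW^c$ depends only on $L^{[c]}$, which every parent of $c$ observes. Iterated expectation gives
$$PF=\sum_rP(I_r\psi)+\sum_{c\ne1_d}P\big[I_{\mathsf{Pa}(c)}\,\omega^cW^c(\psi-u^c)\big].$$
The first sum is $m(\theta)$, and the second vanishes by (1). ∎

## Appendix B. Proof of Theorem 4.2

**Proof sketch:** We tilt the observed-data law and apply Lemma 3.1 to the tilted odds. Since $PF_\theta[\omega]$ does not depend on $\omega$, the odds need not be differentiated.

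We use the convolution theorem in the following form (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). Suppose that every bounded mean-zero function $S$ of the observed data is the score of a path in the model. Suppose also that the parameter has derivative $P(\zeta S)$ along this path, for a fixed mean-zero, square-integrable function $\zeta$ of the observed data. Then the limit law of every regular estimator has $\mathcal N(0,P\zeta\zeta^\top)$ as a convolution factor. An estimator is regular with this normal limit if and only if it is asymptotically linear with influence function $\zeta$.

*Proof.* Fix such an $S$, and let $S_r(L^{[r]})$ be its value on pattern $r$. For small $\tau$, put
$$O_\tau^r=O^r\,\frac{1+\tau S_r}{1+\tau E(S\mid L^{[r]},R\in\mathsf{Pa}(r))}.$$
Define a measure $P_\tau$ by $P_\tau(I_rf)=P\{(1+\tau S)AQ^r[O_\tau]f\}$ for bounded $f(L)$.

Its observed-data density with respect to $P$ is $1+\tau S$. This is clear on $1_d$. If it holds on the parents of $r$, then for $f=f(L^{[r]})$,
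$$P_\tau(I_rf)=P_\tau(I_{\mathsf{Pa}(r)}O^r_\tau f)=P\{(1+\tau S)I_{\mathsf{Pa}(r)}O^r_\tau f\}=P\{(1+\tau S)I_rf\}.$$
So $P_\tau$ is a path of probability laws in the model, with odds $O_\tau$ and score $S$.

Apply Lemma 3.1 with $\omega=O_\tau$, keeping the regressions $u_\theta^r$ of $P$. The imbalance terms have $P_\tau$-mean zero by construction. Since $\|O^r_\tau-O^r\|_\infty=O(\tau)$, uniformly on $\Theta$ we get
$$m_\tau(\theta):=P_\tau\psi_\theta=P\{(1+\tau S)F_\theta[O_\tau]\}=m(\theta)+\tau P(SF_\theta)+O(\tau^2).$$
The functions $m$, $m_\tau$ and $P(SF_\theta)$ are continuous in $\theta$, by dominated convergence with the envelope supplied by Assumption 4.1.B.

For small $\tau$, the map $\theta\mapsto\theta-D^{-1}m_\tau(\theta)$ sends a small closed ball about $\theta_0$ into itself. By Brouwer's theorem, $m_\tau$ has a root. Any root $\theta_\tau\in\Theta$ satisfies $m(\theta_\tau)=O(\tau)$, so $\theta_\tau\to\theta_0$. The last display then yields
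$$(\theta_\tau-\theta_0)/\tau\to-D^{-1}P(SF_{\theta_0}).$$
As $PF_{\theta_0}=0$, the convolution theorem applies with $\zeta=-D^{-1}F_{\theta_0}$. ∎

## Appendix C. Proof of Theorem 4.4

**Proof sketch:** We evaluate (5) at $\hat\theta_N$. Lemma E.1 shows that the weights converge, Lemma E.2 replaces $\hat F$ by $F$, and Lemma E.3 removes the imbalance.

*Proof.* We begin with (b). By (3), Lemma E.1 and fact (F1) of Appendix E,
$$\|m(\hat\theta_N)\|\le\|\hat w-w\|_\infty\,\mathbb P_N\sup_\theta\|\psi_\theta\|+\sup_\theta\|(\mathbb P_N-P)(Aw\psi_\theta)\|=o_p(1).$$
Since $m$ is continuous and has a unique root in the compact set $\Theta$, we obtain $\hat\theta_N\xrightarrow{P}\theta_0$.

Lemma E.2 with $a=I_r$ gives $\mathbb G_N\hat F_{\hat\theta_N}=\mathbb G_NF_{\hat\theta_N}+o_p(1)$. The map $\theta\mapsto F_\theta$ is continuous in $L_2(P)$ by dominated convergence, so (F1) lets us replace $\hat\theta_N$ by $\theta_0$ on the right. Thus (5) becomes
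$$-\sqrt N\,m(\hat\theta_N)=\mathbb G_NF_{\theta_0}+\sqrt NB_N(\hat\theta_N)+o_p(1).\tag{7}$$
Because $m(\hat\theta_N)=\{D+o_p(1)\}(\hat\theta_N-\theta_0)$, the expansion in (6) holds if and only if $\sqrt NB_N(\hat\theta_N)=o_p(1)$. By Appendix B, that expansion is equivalent to regularity and efficiency.

For (a), note that $\epsilon_r\ge\sqrt{K_r/N}$. Assumption 4.3 therefore implies
$$K_r^{1/2}\Big(b_r+\sum_{s\in\mathsf{Pa}(r)}\epsilon_s\Big)\to0.\tag{8}$$
Together with $K_r^2=o(N)$ and $\mu_1>1/2$, this gives $K_r^{1/2}\epsilon_r\to0$. Part (b), Lemma E.3 and the central limit theorem finish the proof. ∎

## Appendix D. Proof of Theorem 5.1

*Proof.* Here
$$O^{110}=\frac1{1+zx},\qquad O^{100}=1+x,\qquad u_\theta^{110}=z-\theta,\qquad u_\theta^{100}=-\theta.$$
We first check DWC's hypotheses.

- The odds are Lipschitz and bounded away from $0$ and $\infty$. This gives positivity, the entropy condition on the odds, and $\mu_1=1$. (To define a basis of odd size, split one cell.)
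- The regressions lie in the spans of the bases, so we may take $\mu_2=1/(2\kappa)$. The growth conditions on $K$ then hold.
- The bases have norm $\sqrt K$, and their Gram matrices are diagonal with entries in $[2/3,4/3]$.
- Each population loss separates over cells and has a unique minimizer.
- The function $\psi_\theta$ is bounded and linear in $\theta$, with $m(\theta)=-\theta$. This gives the remaining conditions.

The two bases have equal size, so (7) applies. It remains to compute $B_N$.

Let $\tilde x$ and $\bar x$ be the midpoints of the short and long intervals containing $x$. Then $\eta=\tilde x-\bar x$ equals $\pm1/(2K)$. Let $\hat p_r$ be the histogram of the observed part of $(X,Z)$ on the short intervals, normalized so that $\mathbb P_N(I_rf)=\frac13\int f\hat p_r\,d\nu$ for the corresponding step functions $f$.

The three histograms have means $1+z\tilde x$, $1$ and $1+\tilde x$. Each of their $O(K)$ values has variance $O(K/N)$. Their errors are therefore $O_p(\sqrt{K/N})$ in $L_2(\nu)$, and $O_p(K/\sqrt N)=o_p(1)$ uniformly.

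Let $M$ denote averaging over long intervals with $z$ fixed. The balancing equations give
$$\hat O^{110}=\frac{M\hat p_{110}}{M\hat p_{111}},\qquad \hat O^{100}=\frac{\hat p_{100}}{\frac12\sum_z\hat p_{111}\hat O^{110}}.$$
We have $\hat g_\theta^{100}=-\theta$ and $\hat g_\theta^{110}=z-\theta+z\hat O^{100}$. Constants are balanced exactly on pattern $100$, and so are $z-\theta$ and $z(1+\bar x)$ on pattern $110$. Hence
$$B_N(\theta)=\frac13\int\hat U\hat T\,d\nu,\qquad \hat U=z(\hat p_{111}\hat O^{110}-\hat p_{110}),\qquad\hat T=\hat O^{100}-1-\bar x.$$
Replacing the histograms by their means turns $\hat U$ and $\hat T$ into
$$U=\frac{\eta}{1+z\bar x},\qquad T=\frac{\eta(1+\bar x)}{1-\bar x\tilde x}.$$
Both are $O(1/K)$. With probability tending to one all denominators are bounded away from zero, so $\hat U-U$ and $\hat T-T$ are $O_p(\sqrt{K/N})$ in $L_2(\nu)$. By the Cauchy–Schwarz inequality,
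$$B_N(\theta)=\frac1{12K^2}\int_{-1/2}^{1/2}\frac{(1+\bar x)\,dx}{(1-\bar x^2)(1-\bar x\tilde x)}+O_p\Big(\frac1{\sqrt{KN}}+\frac KN\Big).$$
The first term is $\{c_*+o(1)\}K^{-2}$, and the second is $o_p(N^{-1/2})$. Substitution in (7) proves the expansion.

Finally, $\epsilon_r\asymp\sqrt{K/N}+1/K$ for both incomplete patterns, and we can take $b_r=C/K$. So Assumption 4.3 holds exactly when $N=o(K^4)$. ∎

## Appendix E. Related lemmas

We use three standard facts.

- **(F1)** A class $\mathcal H$ with a finite entropy integral has a square-integrable envelope and satisfies $E\sup_{\mathcal H}|\mathbb G_Nh|=O(1)$. Also, $\sup\{|\mathbb G_N(h-h')|:\|h-h'\|_{P,2}\le\eta_N\}=o_p(1)$ whenever $\eta_N\to0$ (van der Vaart, 1998, Theorem 19.5 and Corollary 19.35).
- **(F2)** If the $\gamma_i$ are independent standard normal variables, independent of the data, then $E\sup_f|\mathbb G_Nf|\le\sqrt{2\pi/N}\,E\sup_f|\sum_i\gamma_if(L_i,R_i)|$ (van der Vaart and Wellner, 1996, Lemma 2.3.1, followed by Jensen's inequality).
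- **(F3)** If centered Gaussian processes satisfy $E(G_j-G_k)^2\le E(G'_j-G'_k)^2$ for all $j,k$, then $E\sup G_j\le E\sup G'_j$. This is the Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11).

A finite entropy integral is preserved under sums of classes. It is preserved under multiplication by a fixed bounded $a$, since a bracket $[l,u]$ becomes $[a^+l-a^-u,\ a^+u-a^-l]$. It is also preserved under $f\mapsto E(f\mid L^{[r]},R=r)$. This map is monotone, and it is bounded on $L_2(P)$ because $P(R=r\mid L)\ge C^{-1}$. Hence (F1) applies to the classes of $u^r_\theta$, $g^r_\theta$ and $F_\theta$.

For $r\ne1_d$, the $u_\theta^r$ are uniformly bounded. To see this, apply Assumption 4.1.E at one fixed $K_r$. The approximants are bounded in $L_2(P)$, and hence in supremum norm by Assumption 4.1.D.

Below we treat one coordinate of $\psi_\theta$ at a time, and write $\|f\|_N^2=\mathbb P_N(Af^2)$.

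**Lemma E.1.** *Under the hypotheses of Theorem 4.4(b), the minimizers $\hat\alpha^r$ exist with probability tending to one, and $\|\hat\alpha^r-\alpha^r_*\|=O_p(\epsilon_r)$. Both $\hat O^r-O^r$ and $\hat Q^r-Q^r$ are $O_p(\epsilon_r)$ in $\|\cdot\|_N$ and $o_p(1)$ in $\|\cdot\|_\infty$.*

*Proof.* Assume the result for the parents of $r$. Drop the index $r$ from $\Phi$, $K$ and $\alpha_*$.

The matrix $(\mathbb P_N-P)(A\Phi\Phi^\top)$ has expected squared Frobenius norm at most $P\|\Phi\|^4/N=O(K^2/N)\to0$. So, with probability tending to one, for all $v$ and $f$,
$$C^{-1}\|v\|\le\|v^\top\Phi\|_N\le C\|v\|,\qquad\|\mathbb P_N(Af\Phi)\|\le C\|f\|_N.\tag{9}$$
The gradient of the unpenalized loss at $\alpha_*$ is
$$\mathbb P_N[(AQ^r-I_r)\Phi]+\mathbb P_N\Big[A\Big(e^{\alpha_*^\top\Phi}\sum_{s\in\mathsf{Pa}(r)}\hat Q^s-Q^r\Big)\Phi\Big].$$
The first term is centered by (3) and has second moment $O(K/N)$. The second is $O_p(\epsilon_r)$ by (9) and the induction hypothesis. The penalty has Lipschitz constant $\lambda\|t\|=o(\epsilon_r)$.

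On the ball $\|v\|\le K^{-1/2}$ we have $|v^\top\Phi|\le C$. The parents' weights are bounded below with probability tending to one, so by (9) the Hessian at $\alpha_*+v$ has eigenvalues at least $C^{-1}$. Uniformly on this ball,
$$\mathcal L^r(\alpha_*+v)-\mathcal L^r(\alpha_*)\ge\|v\|\{C^{-1}\|v\|-O_p(\epsilon_r)\}.$$
As $\epsilon_r=o(K^{-1/2})$, the right side is positive on the boundary with probability tending to one. By convexity, minimizers then exist and lie in the ball, and the display gives $\|\hat\alpha^r-\alpha_*\|=O_p(\epsilon_r)$.

Consequently $(\hat\alpha^r-\alpha_*)^\top\Phi$ is $O_p(\epsilon_r)$ in $\|\cdot\|_N$ and $O_p(K^{1/2}\epsilon_r)=o_p(1)$ uniformly. Exponentiating, and using Assumption 4.1.C and (2), completes the induction. ∎

**Lemma E.2.** *Under the same hypotheses, $\sup_\theta|\mathbb G_N[a(\hat g^r_\theta-g^r_\theta)]|=o_p(1)$ for every $r\in\mathcal R$ and every fixed bounded $a(L,R)$.*

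*Proof.* Stack the functions $K_s^{-1/2}\Phi^s$ and $K_s^{\mu_1}(\alpha_*^{s\top}\Phi^s-\log O^s)$, for $s\ne1_d$, into one vector $\xi$. Then $\|\xi\|\le C$ for large $N$. By Lemma E.1, $\hat O^s=O^s\exp(\hat v_s^\top\xi)$ with $\|\hat v_s\|=o_p(1)$.

The function $g^r_\theta[\omega]$ is a finite sum of terms $\pm u^c_\theta\prod_{s\in J}\omega^s$. Thus $a(\hat g^r_\theta-g^r_\theta)$ is a finite sum of functions
$$f_{v,h}=(e^{v^\top\xi}-1)h,$$
with $\|v\|=o_p(1)$ and $h$ in a fixed class $\mathcal H=-\mathcal H$ that has a finite entropy integral. By Markov's inequality, it suffices to show that for $0<\rho\le1$,
$$E\sup_{\|v\|\le\rho,\ h\in\mathcal H}|\mathbb G_Nf_{v,h}|\le C\rho.\tag{10}$$

Let $H$ be the envelope of $\mathcal H$. For $\|v\|,\|v'\|\le\rho$,
$$(f_{v,h}-f_{v',h'})^2\le C\big[H^2\{(v-v')^\top\xi\}^2+\rho^2(h-h')^2\big].$$
Apply (F2). Then, conditionally on the data, use (F3) to compare with a constant multiple of the process
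$$v^\top\sum_i\gamma_iH_i\xi_i+\rho\sum_i\gamma_i'h_i.$$
Here $\gamma'$ is an independent copy of $\gamma$, and the subscript $i$ on a function denotes its value at $(L_i,R_i)$. The left side of (10) is at most
$$\frac{C\rho}{\sqrt N}\Big\{E\Big\|\sum_i\gamma_iH_i\xi_i\Big\|+E\sup_h\sum_i\gamma'_ih_i\Big\}.$$
The first expectation is at most $C(N\,PH^2)^{1/2}$. The second is $O(\sqrt N)$ by (F1), applied to the centered class $\{\gamma'h\}$, which inherits brackets of the same size from $\mathcal H$. This proves (10). ∎

**Lemma E.3.** *Under Assumptions 4.1 and 4.3, $\sup_\theta|B_N(\theta)|=o_p(N^{-1/2})$.*

*Proof.* Fix $r\ne1_d$ and drop that index where possible. Write $g_\theta=\beta_\theta^\top\Phi+e_\theta$ with $\|e_\theta\|_\infty\le b$. By (8), $b\sqrt K\to0$. By Assumption 4.1.D, $\|\beta_\theta\|\le C$. With $a=AQ-I_r$, equation (3) gives
$$\begin{aligned}\sqrt N\,\mathbb P_N[(A\hat Q-I_r)\hat g_\theta]={}&\sqrt N\,\beta_\theta^\top\mathbb P_N[(A\hat Q-I_r)\Phi]\\&+\sqrt N\,\mathbb P_N[A(\hat Q-Q)(e_\theta+\hat g_\theta-g_\theta)]\\&+\mathbb G_N[a(\hat g_\theta-g_\theta)]+\mathbb G_N(ae_\theta).\end{aligned}$$
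We bound the four terms uniformly in $\theta$. The first is $O(\lambda\sqrt{KN})=o(1)$ by (4). The third is $o_p(1)$ by Lemma E.2.

For the second, recall that the regressions in $g_\theta$ are bounded. By Lemma E.1 and the Cauchy–Schwarz inequality, this term is
$$O_p\Big\{\sqrt N\,\epsilon_r\Big(b+\sum_c\epsilon_c\Big)\Big\},$$
where $c$ runs over the proper descendants of $r$. Each such $c$ has a parent $s$ with $\epsilon_s\ge\epsilon_r$. Assumption 4.3, applied at $r$ and at each $c$, makes the term $o_p(1)$.

For the fourth, choose a $b$-net $g_{\theta_1},\dots,g_{\theta_n}$ of $\{g_\theta\}$ in $L_2(P)$. The finite entropy integral lets us do so with $b\sqrt{\log 2n}\to0$. If $g_{\theta_j}$ is nearest to $g_\theta$, then $\|\beta_\theta-\beta_{\theta_j}\|\le Cb$, and so
$$|\mathbb G_N(ae_\theta)|\le\max_{k\le n}|\mathbb G_N(ae_{\theta_k})|+|\mathbb G_N[a(g_\theta-g_{\theta_j})]|+Cb\,\|\mathbb G_N(a\Phi)\|.$$
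The maximum is $O_p(b\sqrt{\log2n})$ by Hoeffding's inequality and a union bound. The middle term is uniformly $o_p(1)$ by (F1). The last is $O_p(b\sqrt K)$ by its second moment. All three tend to zero. ∎
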